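# Exponential relaxation in a macroscopic quantum system for a typical slow nonequilibrium subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldstein, Hara and Tasaki showed that a uniformly random nonequilibrium subspace is emptied on the Boltzmann time scale. They suggested that a realistic subspace differs from a random one by having a small commutator with the Hamiltonian. We ask what is typical among the subspaces with this property. We draw a $d$-dimensional subspace of the $D$-dimensional energy shell uniformly, subject only to the Hilbert–Schmidt bound $\|[H,P]\|_2^2\le 2d\epsilon^2$ on its projection $P$. We assume that $d\ge2$, that $d\log D/D$ is sufficiently small, and that the level distribution is sufficiently close to a log-concave one. Then, with overwhelming probability, *all* states in the subspace have nearly the same energy distribution, which we determine. For $\epsilon\ll k_{\rm B}T$ each of them decays exponentially, up to a small additive error, with the lifetime $\tau_{\rm R}$ given by Fermi's golden rule. Every other initial state in the shell thermalizes, in time average, on the same scale or faster.

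The mathematical difficulty is that the conditioning event has probability exponentially small in $dD$, while one exceptional direction costs a factor exponentially small only in $D$. We overcome it by redrawing two vectors of the subspace at a time.

## 1 Introduction

In the approach to thermalization that goes back to von Neumann [1, 2], the nonequilibrium states of an isolated quantum system are described by a subspace $\mathcal H_{\rm neq}$ of the energy shell $\mathcal H$. Its dimension $d$ is much smaller than $D=\dim\mathcal H$. Since the physical subspace is hard to analyze, one studies a typical one.

Goldstein, Hara and Tasaki [3, 4] found that this strategy gives the wrong time scale. If $\mathcal H_{\rm neq}$ is uniformly random, every initial state thermalizes in a time of order $\tau_{\rm B}=h/(k_{\rm B}T)$, about $10^{-13}$ s at room temperature. See also [5, 6]. At the other extreme, they had constructed subspaces with astronomically long relaxation times [7]. In Section 2.3 of [3] they proposed that the projection $P$ onto a realistic subspace has an unusually small commutator with the Hamiltonian $H$.

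This leads to a question that does not seem to have been asked. **If the smallness of $[H,P]$ is all that we know, what does typicality predict?**

The constraint alone says little. A commutator of size $\epsilon$ delays relaxation until a time of order $\hbar/\epsilon$. After that it allows oscillations, a broad range of lifetimes, or states that never thermalize.

We show that the uniform measure on the constrained set selects one definite behavior. We measure the commutator in the normalized Hilbert–Schmidt norm, and assume that the density of states is log-concave and that $2\le d\ll D/\log D$. Section 2.2 makes these conditions quantitative. For $\epsilon\ll k_{\rm B}T$ we prove that, for almost all such subspaces and up to small additive errors,

$$\langle\varphi(t),P\varphi(t)\rangle\simeq e^{-t/\tau_{\rm R}}\qquad\text{for every normalized }\varphi(0)\in\mathcal H_{\rm neq}$$

over a long time window, and

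$$\frac1\tau\int_0^\tau dt\,\langle\varphi(t),P\varphi(t)\rangle\lesssim\frac{4\tau_{\rm R}}{\tau}\qquad\text{for every normalized }\varphi(0)\in\mathcal H .$$

Here $\tau_{\rm R}$ is of order $(k_{\rm B}T/\epsilon)^2\tau_{\rm B}$, and the constant 4 is optimal. We also find the relaxation curve for all other $\epsilon$, and the exponential rate of the probability that a uniformly random subspace satisfies the constraint.

Exponential decay at the golden rule rate is known in models where the form of the coupling is postulated. One class consists of random perturbations $H_0+\lambda V$ [8, 9]. Erdős, Henheik, Reker and Riabov [10] treated these rigorously, for a Wigner matrix $V$ and an initial state chosen independently of it. Another class is the Friedrichs model, for which see [11]. A random block-band model that avoids ultrafast relaxation, due to Erdős, Henheik and Vogel, is discussed in [6]. Strasberg, Winter, Gemmer and Wang [12] argue, following van Kampen, that slow and coarse observables evolve in a Markovian way. In our setting $H$ is fixed, no unperturbed Hamiltonian or independent matrix elements are given, and the initial state may depend on the subspace.

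Mathematically, the closest works concern a single random vector with prescribed mean energy [13, 14, 15], and large deviations of spectral measures on subspaces of fixed dimension [16, 17]. The entropy that appears there, and here, is that of Burg's maximum entropy method [18]. Our constraint couples all $d$ basis vectors, and our estimates hold simultaneously for all vectors in a subspace whose dimension may be almost $D/\log D$. This range is needed in physics, where both $d$ and $D$ are exponentially large in the volume.

## 2 Main results and their implications

### 2.1 Setting and some background

Let $H$ be a self-adjoint operator on the $D$-dimensional space $\mathcal H$, with eigenvalues $E_1,\dots,E_D$ in $J=[U-\Delta U,U]$. We set $\hbar=1$ and write $\varphi(t)=e^{-iHt}\varphi(0)$.

Let $P$ be the orthogonal projection onto a subspace $\mathcal H_{\rm neq}$ of dimension $d\ge2$. With $\|\cdot\|_2$ the Hilbert–Schmidt norm, define

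$$L(P):=\tfrac12\|[H,P]\|_2^2=\|(1-P)HP\|_2^2 .$$

We call $P$ **$\epsilon$-slow** if $L(P)\le d\epsilon^2$. By expanding in the energy eigenbasis, one sees that this is equivalent to

$$d^{-1}\operatorname{Tr}[Pe^{-iHt}Pe^{iHt}]\ge1-\epsilon^2t^2\qquad\text{for all }t .$$

It is thus a single scalar condition, on the initial decay of the mixed state $P/d$.

We denote by $\mathbb P$ the unitarily invariant probability measure on projections of rank $d$, and set

$$\mathbb P_\epsilon:=\mathbb P[\ \cdot\mid P\text{ is $\epsilon$-slow}\,].$$

This is well defined for every $\epsilon>0$, since $L$ is continuous and vanishes when $P$ commutes with $H$.

### 2.2 Assumptions and main results

Fix a **log-concave** probability density $\rho$ that vanishes outside $J$. It plays the role of the normalized density of states, and log-concavity is the usual concavity of the entropy. Let $F$ be its distribution function, $\sigma^2$ its variance, and $\beta:=\sup\rho$. The standard example is $\rho(E)\propto e^{E/k_{\rm B}T}$ on $J$, for which $\beta\simeq1/(k_{\rm B}T)$ when $\Delta U\gg k_{\rm B}T$.

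Our errors are expressed through

$$\eta:=\sup_E\Big|\frac{\#\{\alpha:E_\alpha\le E\}}D-F(E)\Big|+\frac{(d+\sqrt D)\log D}{D},\qquad M:=\max\Big\{2,\ \beta\Delta U,\ \frac1{\beta\epsilon}\Big\}. \tag{2.1}$$

The results are useful when $\eta$ is smaller than a fixed negative power of $M$. We have in mind that $\eta$ is exponentially small in the volume and that $M$ grows at most polynomially.

For $x\in\mathbb R$ and $\theta\ge0$, let $\mu_{x,\theta}$ be the probability measure proportional to $\rho(E)\,dE/\{1+\theta(E-x)^2\}$. We show in Appendix B that for each $s\in(0,\sigma^2)$ there is exactly one pair $(x_s,\theta_s)$ for which this measure has mean $x_s$ and variance $s$. For $s\ge\sigma^2$ we put $\theta_s=0$ and let $x_s$ be the mean of $\rho$. The **line shape** is

$$\mu_s(dE):=\mu_{x_s,\theta_s}(dE)=\frac{1+\theta_ss}{1+\theta_s(E-x_s)^2}\,\rho(E)\,dE . \tag{2.2}$$

For $s=\epsilon^2$ we abbreviate

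$$\mu:=\mu_{\epsilon^2},\qquad E_*:=x_{\epsilon^2},\qquad\hat\mu(t):=\int e^{-iEt}\mu(dE),\qquad\tau_*:=2\pi\sup_E\frac{d\mu}{dE}.$$

**Theorem 2.1.** *There is an absolute constant $C$ for which the following holds. Let $\rho$ be log-concave, $d\ge2$, $\epsilon>0$, and $\delta:=M^C\eta^{1/4}$. With $\mathbb P_\epsilon$-probability at least $1-e^{-\eta D}$, both statements below are true.*

*(i) For all $|t|\le\beta\eta^{-1/4}$, one has in operator norm*

$$\|Pe^{-iHt}P-\hat\mu(t)P\|\le\delta . \tag{2.3}$$

*In particular, $\langle\varphi(t),P\varphi(t)\rangle$ is within $2\delta$ of $|\hat\mu(t)|^2$ for every normalized $\varphi(0)\in\mathcal H_{\rm neq}$.*

*(ii) For every normalized $\varphi(0)\in\mathcal H$ and every $\tau>0$,*

$$\frac1\tau\int_0^\tau dt\,\langle\varphi(t),P\varphi(t)\rangle\le\frac{\tau_*}\tau+\delta . \tag{2.4}$$

For small $\epsilon$ the relaxation curve becomes universal.

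**Theorem 2.2.** *There are absolute constants $c,C>0$ for which the following holds. Let $\rho$ be log-concave and $\beta\epsilon\le c$. Then $c\beta\le\rho(E_*)\le\beta$. With*

$$\frac1{\tau_{\rm R}}:=2\pi\epsilon^2\rho(E_*),\qquad\chi:=(\beta\epsilon)^2\log\frac1{\beta\epsilon}, \tag{2.5}$$

*one has*

$$\sup_t\big|\hat\mu(t)-e^{-iE_*t-|t|/(2\tau_{\rm R})}\big|\le C\chi,\qquad\Big|\frac{\tau_*}{4\tau_{\rm R}}-1\Big|\le C\chi .$$

The last theorem says how rare slow subspaces are. Define

$$G(x,\theta):=\int dE\,\rho(E)\log\{1+\theta(E-x)^2\},\qquad I(s):=G(x_s,\theta_s)-\log(1+\theta_ss). \tag{2.6}$$

**Theorem 2.3.** *There is an absolute constant $C$ such that, for log-concave $\rho$, $d\ge2$ and $M^C\eta\le1$,*

$$\Big|\frac1{dD}\log\mathbb P[P\text{ is $\epsilon$-slow}]+I(\epsilon^2)\Big|\le M^C\eta .$$

*Under the condition of Theorem 2.2, one also has $|I(\epsilon^2)+2\log(\beta\epsilon)|\le C$.*

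*Remarks:*

1. If $\epsilon\ge\Delta U$, every subspace is $\epsilon$-slow and $\mu=\rho$. Then $\tau_*=2\pi\beta$ is the Boltzmann time, and (2.4) has the same leading term as the main inequality of [3].

2. The constant $\tau_*$ is optimal for every $\epsilon$, in the limit where $\eta\to0$ and then $\tau\to\infty$. See (3.4).

3. Only an average over the subspace is constrained. Nevertheless, for $\epsilon\le\sigma$, the estimate (3.2) with $f(E)=E$ and $E^2$ shows that $PH(1-P)HP$ is close to $\epsilon^2P$ in operator norm. Thus the operator norm of $[H,P]$ is typically close to $\epsilon$ as well. We do not study the ensemble defined by an exact bound on that norm.

### 2.3 Physical implications of the theorems

The first formula in (2.5) is Fermi's golden rule, with mean square matrix element $\epsilon^2/D$ and level density $D\rho(E_*)$. Here it results from giving equal weight to all subspaces that satisfy one constraint.

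The constraint mentions no particular energy, but the ensemble selects one. Take $\rho(E)\propto e^{E/k_{\rm B}T}$, and let $\Delta U/k_{\rm B}T\to\infty$ and $\epsilon/k_{\rm B}T\to0$. By Lemma A.1, $z=(U-E_*)/k_{\rm B}T$ stays in a compact subset of $(0,\infty)$. The condition that $\mu$ has mean $E_*$ then becomes $\mathrm{p.v.}\int_{-\infty}^z dw\,e^w/w=0$. Hence $z$ tends to the zero $z_0=0.3725\ldots$ of the exponential integral, and

$$E_*\simeq U-0.3725\,k_{\rm B}T,\qquad\tau_{\rm R}\simeq\frac{e^{z_0}}{4\pi^2}\Big(\frac{k_{\rm B}T}\epsilon\Big)^2\tau_{\rm B}.$$

At room temperature, $\epsilon=10^{-8}k_{\rm B}T$ gives a lifetime of about one minute.

In [3] it was proposed that a subspace has a characteristic energy width $\Delta E$ and relaxes in a time $h/\Delta E$. Our ensemble realizes this picture, provided that $\Delta E$ is read as the width of the Lorentzian line, which is of order $\epsilon^2/k_{\rm B}T$. This is far smaller than the standard deviation $\epsilon$ of the energy.

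Since (2.3) is an operator estimate, it also controls repeated observations. Start in $\mathcal H_{\rm neq}$ and measure $P$ a fixed number of times within the window of (2.3). Multiplying the estimates, one finds that the probability of being found out of equilibrium at every measurement up to time $t$ is close to $e^{-t/\tau_{\rm R}}$. For a history that returns to $\mathcal H_{\rm neq}$ after equilibrium has been observed, expand the factors $1-P$ in the amplitude. The resulting terms cancel up to $O(\delta+\chi)$. The record is therefore close to that of a Markov process in which equilibrium is absorbing.

We do not claim that the nonequilibrium subspace of any particular many-body system is typical for $\mathbb P_\epsilon$. A system with several relaxation times, such as a diffusive one, cannot be. The theorems show that such behavior reflects structure beyond the smallness of the commutator.

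## 3 Preliminary considerations and the proof of Theorem 2.1

From now on we use units in which $\beta=1$, and write $W=\Delta U$ and $s=\epsilon^2$. Then $1\le W\le M$ and $s\ge M^{-2}$. We shift the energy so that $\|H\|\le W$. A density bounded by $K$ has variance at least $1/(12K^2)$, so $\sigma^2\ge1/12$.

The letter $C$ denotes absolute constants that may change from line to line. We write $A\preceq B$ if $A\le M^CB$, and $O_*(B)$ for a quantity whose modulus is $\preceq B$. We also write $a\wedge b=\min\{a,b\}$.

In the probabilistic arguments we may assume that $\eta\le M^{-C_1}$, with $C_1$ as large an absolute constant as we wish. Otherwise the claims are trivial or vacuous for large $C$. Since $\eta\ge D^{-1/2}\log D$, the dimension $D$ then exceeds any prescribed power of $M$.

Let $\Pi_E$ be the spectral projection of $H$ for $(-\infty,E]$. The energy distribution $\nu_v$ of a unit vector $v$ is defined by $\nu_v((-\infty,E])=\langle v,\Pi_Ev\rangle$, and $\operatorname{Var}(v)$ denotes its variance.

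For probability measures on $J$, let $\|\nu-\nu'\|_{\rm K}$ be the supremum distance between their distribution functions. Integration by parts gives

$$\Big|\int f\,d\nu-\int f\,d\nu'\Big|\le\|\nu-\nu'\|_{\rm K}\times(\text{total variation of $f$ on }J). \tag{3.1}$$

In particular the means differ by at most $W\|\nu-\nu'\|_{\rm K}$. The second moments about any point of $J$, and hence the variances, differ by at most $W^2\|\nu-\nu'\|_{\rm K}$.

Our central result is the following proposition, which is proved in Section 4.

**Proposition 3.1.** *With $\mathbb P_\epsilon$-probability at least $1-e^{-\eta D}$, every unit vector $v\in\mathcal H_{\rm neq}$ satisfies $\|\nu_v-\mu_s\|_{\rm K}\preceq\sqrt\eta$.*

Its proof uses the following deterministic facts, which are established in Appendix B. Put $r_0:=1/(8M^2)$ and $\Lambda:=1+\theta_{r_0}W^2$.

**Proposition 3.2.** *For $r,r'\ge r_0$ and $x\in J$, one has*

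*(a) $x_r\in J$, $\theta_r\le\theta_{r_0}$, and $\Lambda\preceq1$;*

*(b) $\|\mu_r-\mu_{r'}\|_{\rm K}+|I(r)-I(r')|\preceq|r\wedge\sigma^2-r'\wedge\sigma^2|$;*

*(c) $\|\mu_{x,\theta_r}-\mu_r\|_{\rm K}^2\preceq G(x,\theta_r)-G(x_r,\theta_r)$. In particular $x_r$ minimizes $G(\cdot,\theta_r)$ on $J$.*

*Proof of Theorem 2.1, assuming Propositions 3.1 and 3.2:* On the event of Proposition 3.1, the self-adjoint operator $P\Pi_EP-\mu((-\infty,E])P$ has norm $\preceq\sqrt\eta$ for every $E$. For continuously differentiable $f$ we have $f(H)=f(U)-\int_JdE\,f'(E)\Pi_E$, and therefore

$$\Big\|Pf(H)P-\Big(\int f\,d\mu\Big)P\Big\|\preceq\sqrt\eta\int_JdE\,|f'(E)| . \tag{3.2}$$

Taking $f(E)=e^{-iEt}$ gives

$$\|Pe^{-iHt}P-\hat\mu(t)P\|\preceq|t|\sqrt\eta, \tag{3.3}$$

which proves (i).

Let $\lambda_{\max}(\tau)$ be the maximum of the left-hand side of (2.4) over initial states. Define $\mathsf T:\mathcal H\to L^2([0,\tau];\mathcal H_{\rm neq})$ by $(\mathsf T\varphi)(t)=Pe^{-iHt}\varphi$. Then $\tau\lambda_{\max}(\tau)=\|\mathsf T^*\mathsf T\|=\|\mathsf T\mathsf T^*\|$, and $\mathsf T\mathsf T^*$ has the integral kernel $Pe^{-iH(t-t')}P$. Let $\mathsf K_\tau$ be the operator on $L^2[0,\tau]$ with kernel $\hat\mu(t-t')$. By (3.3),

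$$\tau\lambda_{\max}(\tau)=\|\mathsf K_\tau\|+O_*(\tau^2\sqrt\eta). \tag{3.4}$$

The operator $\mathsf K_\tau$ is a compression of convolution by $\hat\mu$ on $L^2(\mathbb R)$, whose norm is $\tau_*$ by Plancherel's theorem. So $\|\mathsf K_\tau\|\le\tau_*$, and translation invariance gives $\|\mathsf K_\tau\|\uparrow\tau_*$ as $\tau\to\infty$. This proves (ii) for $\tau\le\eta^{-1/4}$, as well as Remark 2.

A longer interval can be cut into equal pieces of length $\tau'\in[\eta^{-1/4}/2,\eta^{-1/4}]$. Since the initial state is arbitrary, $\lambda_{\max}(\tau)\le\lambda_{\max}(\tau')$. The latter is $\preceq\eta^{1/4}$ by (3.4) and $\tau_*\le2\pi\Lambda$. ∎

## 4 Proof of the main proposition

We begin with a heuristic argument. The vectors whose coefficients have mean square $w(E_\alpha)/D$ occupy a fraction $\exp(D\int\rho\log w)$ of the unit sphere. Maximizing this at fixed norm and variance makes $1/w$ a quadratic polynomial, which explains (2.2).

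Two obstacles stand between this and Proposition 3.1. First, $L(P)$ is not a sum of one-vector terms in a general basis. Second, a leading-order calculation on the scale $e^{-dD}$ cannot see a few exceptional vectors.

We therefore freeze $d-2$ basis vectors and compare the volumes available to the other two, so that the volume of the frozen vectors cancels exactly. We apply this first to the eigenvectors of $PHP$, for which $L(P)$ is additive. The outcome is that $PHP$ is almost a scalar. Then $L(P)$ is almost additive in every basis, and the argument can be repeated.

### 4.1 A change of measure on the sphere

In this subsection and the next, $\mathcal K\subset\mathcal H$ is any subspace of codimension at most $d$, and $\mathbb U_{\mathcal K}$ is the uniform measure on its unit sphere. We write

$$m_x(v):=\langle v,(H-x)^2v\rangle=\operatorname{Var}(v)+(\langle v,Hv\rangle-x)^2 .$$

The tilted measure in the next lemma is the complex version of the angular Gaussian distribution [19].

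**Lemma 4.1.** *For $x\in J$ and $0\le\theta\le\theta_{r_0}$, there is a probability measure $\mathbb Q=\mathbb Q_{\mathcal K,x,\theta}$ on the unit sphere of $\mathcal K$ such that*

$$\frac{d\mathbb U_{\mathcal K}}{d\mathbb Q}(v)=\{1+\theta m_x(v)\}^D\exp\{-DG(x,\theta)+O_*(\eta D)\} \tag{4.1}$$

*uniformly in $v$, and, for all $z\ge\eta$,*

$$\mathbb Q\big[\|\nu_v-\mu_{x,\theta}\|_{\rm K}>6\Lambda z\big]\le2De^{-Dz^2/4}. \tag{4.2}$$

*Proof:* Let $q(E)=1+\theta(E-x)^2$ and $Q=q(H)$, so that $1\le Q\le\Lambda$. Let $Q_{\mathcal K}$ be the compression of $Q$ to $\mathcal K$, and $n=\dim\mathcal K$. Take a centered complex Gaussian vector $\psi\in\mathcal K$ with covariance $\Sigma=Q_{\mathcal K}^{-1}$, and let $\mathbb Q$ be the law of $\psi/\|\psi\|$. Integrating over the radius gives

$$\frac{d\mathbb U_{\mathcal K}}{d\mathbb Q}(v)=\frac{\langle v,Qv\rangle^n}{\det Q_{\mathcal K}} .$$

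Replacing $n$ by $D$ changes the logarithm by at most $d\log\Lambda$. By eigenvalue interlacing, the same is true of replacing $Q_{\mathcal K}$ by $Q$. Finally $\log\det Q=DG(x,\theta)+O_*(\eta D)$ by (3.1). This proves (4.1).

Extend $\Sigma$ by zero on $\mathcal K^\perp$. Then $Q^{1/2}\Sigma Q^{1/2}$ is the orthogonal projection onto $Q^{1/2}\mathcal K$. Hence $0\le\Sigma\le Q^{-1}\le1$ and $\operatorname{Tr}[Q^{-1}-\Sigma]\le d$. Together with (3.1), this shows that the mean of $Y_E:=\langle\psi,\Pi_E\psi\rangle/D$ is within $2\eta$ of $y_E:=\int_{-\infty}^E\rho/q$.

The variable $DY_E$ is a sum of at most $D$ independent standard exponential variables with weights in $[0,1]$. Since $-\lambda-\log(1-\lambda)\le\lambda^2$ for $|\lambda|\le1/2$, Chernoff's bound shows that $Y_E$ deviates from its mean by more than $z\le1$ with probability at most $2e^{-Dz^2/4}$.

There are at most $D$ distinct nonzero projections $\Pi_E$. So, outside an event of probability $2De^{-Dz^2/4}$, we have $|Y_E-y_E|\le3z$ for all $E$. Because $Y_E\le Y_U$ and $y_U\ge1/\Lambda$, this gives $|Y_E/Y_U-y_E/y_U|\le6\Lambda z$. For $z>1$ the claim is trivial. ∎

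### 4.2 Evaluation of two volumes

**Lemma 4.2.** *For $r\ge2r_0$,*

$$\mathbb U_{\mathcal K}[\operatorname{Var}(v)\le r]\ge\exp\{-DI(r)-M^C\eta D\}.$$

*Proof:* Put $\omega=6\Lambda W^2\eta$ and $r'=(r\wedge\sigma^2)-\omega\ge r_0$. Use Lemma 4.1 with $(x,\theta)=(x_{r'},\theta_{r'})$ and $z=\eta$. Since $D\eta^2\ge(\log D)^2$, the right-hand side of (4.2) is at most $1/2$. Thus $|m_x(v)-r'|\le\omega$ with $\mathbb Q$-probability at least $1/2$.

On this event $\operatorname{Var}(v)\le r$ and $1+\theta m_x(v)\ge(1+\theta r')e^{-\theta\omega}$. So (4.1) gives the claim with $I(r')$ in place of $I(r)$. By Proposition 3.2(b), $I(r')=I(r)+O_*(\eta)$. ∎

Fix a set $X$ of $D$ equally spaced points spanning $J$. Every point of $J$ is within $W/D\le\sqrt\eta$ of $X$. Hence, for every unit vector $v$,

$$m_x(v)\le\operatorname{Var}(v)+\eta\qquad\text{for some }x\in X. \tag{4.3}$$

**Lemma 4.3.** *Let $(u,v)$ be a uniformly random orthonormal pair in a subspace $\mathcal K$ of codimension $d-2$. Let $r\ge r_0$, $\zeta\ge\eta$ and $\gamma\ge12\Lambda\eta$. Then the event*

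$$\operatorname{Var}(u)+\operatorname{Var}(v)\le2r+\zeta\quad\text{and}\quad\|\nu_u-\mu_r\|_{\rm K}>\gamma$$

*has probability at most $\exp\{-2DI(r)+M^C\zeta D-M^{-C}\gamma^2D\}$.*

*Proof:* Write $\theta=\theta_r$. By (4.3), the event is covered by the $D^2$ events

$$m_x(u)+m_{x'}(v)\le2r+3\zeta\quad\text{and}\quad\|\nu_u-\mu_r\|_{\rm K}>\gamma\qquad(x,x'\in X).$$

On each of them the arithmetic–geometric mean inequality gives

$$\{1+\theta m_x(u)\}\{1+\theta m_{x'}(v)\}\le(1+\theta r)^2e^{3\theta\zeta}.$$

The vector $u$ has law $\mathbb U_{\mathcal K}$, and given $u$, the vector $v$ has law $\mathbb U_{\mathcal K\cap u^\perp}$. Apply (4.1) to both, use $G(x',\theta)\ge G(x_r,\theta)$, and integrate out $v$. The probability of the event indexed by $(x,x')$ is then at most

$$e^{-2DI(r)+M^C\zeta D}\cdot e^{-D\{G(x,\theta)-G(x_r,\theta)\}}\cdot\mathbb Q_{\mathcal K,x,\theta}\big[\|\nu_u-\mu_r\|_{\rm K}>\gamma\big].$$

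The last two factors are at most 1. If $\|\mu_{x,\theta}-\mu_r\|_{\rm K}\ge\gamma/2$, the second is at most $\exp(-M^{-C}\gamma^2D)$ by Proposition 3.2(c). Otherwise the third is at most $2D\exp(-M^{-C}\gamma^2D)$, by (4.2) with $z=\gamma/(12\Lambda)$. The powers of $D$ are absorbed because $\log D\le\eta D$. ∎

### 4.3 Redrawing a pair of vectors

For a unit vector $u\in\mathcal H_{\rm neq}$, let $uu^*$ be the projection onto $u$. We split the variance as

$$\operatorname{Var}(u)=a(u)+b(u),\qquad a(u):=\|(1-P)Hu\|^2,\quad b(u):=\|(P-uu^*)Hu\|^2 .$$

For any orthonormal basis $u_1,\dots,u_d$ of $\mathcal H_{\rm neq}$ we have $L(P)=\sum_ja(u_j)$.

Given an orthonormal pair $u,v\in\mathcal H_{\rm neq}$, put $P'=P-uu^*-vv^*$. Then

$$L(P)=\|(1-P)HP'\|_2^2+a(u)+a(v),\qquad L(P')=\|(1-P)HP'\|_2^2+\|P'Hu\|^2+\|P'Hv\|^2 .$$

It follows that

$$L(P)\le L(P')+\operatorname{Var}(u)+\operatorname{Var}(v). \tag{4.4}$$

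Define the *budget* of the pair by $r(u,v):=\{ds-L(P')\}/2$. It depends only on $P'$. In terms of the slack $S:=ds-L(P)$, which is nonnegative exactly when $P$ is $\epsilon$-slow,

$$2r(u,v)=S+a(u)+a(v)-\|P'Hu\|^2-\|P'Hv\|^2 . \tag{4.5}$$

**Lemma 4.4.** *Fix $\zeta\in[\eta,r_0]$. With $\mathbb P_\epsilon$-probability at least $1-e^{-2\eta D}$, every orthonormal pair $u,v\in\mathcal H_{\rm neq}$ with*

$$r(u,v)\ge3r_0,\qquad\operatorname{Var}(u)+\operatorname{Var}(v)\le2r(u,v)+\zeta \tag{4.6}$$

*satisfies $\|\nu_u-\mu_{r(u,v)}\|_{\rm K}\preceq\sqrt\zeta$.*

*Proof:* Realize $\mathbb P$ through a Haar distributed isometry $\Xi:\mathbb C^d\to\mathcal H$, with columns $\xi_1,\dots,\xi_d$ and $P=\Xi\Xi^*$. Let $\Omega$ be the event that $P$ is $\epsilon$-slow. Call a pair $(u,v)$ *bad* if, with $r=r(u,v)$,

$$r\ge2r_0,\qquad\operatorname{Var}(u)+\operatorname{Var}(v)\le2r+2\zeta,\qquad\|\nu_u-\mu_r\|_{\rm K}>\gamma .$$

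Condition on $\xi_3,\dots,\xi_d$. This fixes $r=r(\xi_1,\xi_2)$, and $(\xi_1,\xi_2)$ is a uniformly random orthonormal pair in a subspace of codimension $d-2$. If $r<2r_0$ the pair cannot be bad, so suppose that $r\ge2r_0$.

By (4.4), $\Omega$ occurs whenever both $\xi_1$ and $\xi_2$ have variance at most $r$. Using Lemma 4.2 twice, we get

$$\mathbb P[\Omega\mid\xi_3,\dots,\xi_d]\ge\exp\{-2DI(r)-M^C\eta D\}.$$

Lemma 4.3 bounds the conditional probability that the pair is bad, with the same factor $e^{-2DI(r)}$. Choosing $\gamma=M^{C'}\sqrt\zeta$ with a large absolute constant $C'$, we obtain

$$\mathbb P[(\xi_1,\xi_2)\text{ is bad}\mid\xi_3,\dots,\xi_d]\le e^{-10\eta D}\,\mathbb P[\Omega\mid\xi_3,\dots,\xi_d].$$

Taking expectations gives $\mathbb P[(\xi_1,\xi_2)\text{ is bad}\mid\Omega]\le e^{-10\eta D}$.

Multiplying $\Xi$ on the right by a fixed unitary matrix changes neither its law nor $P$. So the same bound holds for $(\Xi e,\Xi e')$, for any fixed orthonormal pair $(e,e')$ in $\mathbb C^d$. These pairs lie on a sphere of radius $\sqrt2$ in $\mathbb R^{4d}$. By the standard volume bound, they contain a $(1/D)$-net with at most $(1+2\sqrt2D)^{4d}\le e^{8\eta D}$ elements. Hence, with conditional probability at least $1-e^{-2\eta D}$, no pair from the net is bad.

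For fixed $P$, the quantities $\operatorname{Var}(u)$, $\operatorname{Var}(v)$, $\langle u,\Pi_Eu\rangle$ and, by (4.5), $r(u,v)$ are $CW^2$-Lipschitz in $(u,v)$. We have $CW^2/D\le\eta/4$. Suppose that a pair satisfies (4.6) and $\|\nu_u-\mu_{r(u,v)}\|_{\rm K}>2\gamma$. Then, by these bounds and Proposition 3.2(b), the nearest pair from the net is bad. ∎

### 4.4 From pairs to all vectors

The next lemma is deterministic. It says that the total allowance $ds$ is shared equally among the basis vectors.

**Lemma 4.5.** *Let $P$ be $\epsilon$-slow and satisfy the conclusion of Lemma 4.4. Let $u_1,\dots,u_d$ be an orthonormal basis of $\mathcal H_{\rm neq}$ with $b(u_j)\le\zeta/4$ for all $j$. Then $\|\nu_{u_j}-\mu_s\|_{\rm K}\preceq\sqrt\zeta$ for all $j$.*

*Proof:* Write $a_j=a(u_j)$, and label the basis so that $a_1$ is the largest. Since $ds=S+\sum_ja_j$ and $S\ge0$, we have $S+a_1\ge s\ge8r_0$.

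For $k\ge2$ put $r_k=r(u_1,u_k)$. The two subtracted terms in (4.5) are at most $b(u_1)$ and $b(u_k)$, so

$$S+a_1+a_k-\zeta/2\le2r_k\le S+a_1+a_k . \tag{4.7}$$

Thus both $(u_1,u_k)$ and $(u_k,u_1)$ satisfy (4.6), and

$$\|\nu_{u_1}-\mu_{r_k}\|_{\rm K}+\|\nu_{u_k}-\mu_{r_k}\|_{\rm K}\preceq\sqrt\zeta . \tag{4.8}$$

Comparing variances, we see that $a_1$ and $a_k$ both equal $r_k\wedge\sigma^2+O_*(\sqrt\zeta)$. In particular $a_k=a_1+O_*(\sqrt\zeta)$ for all $k$. From (4.7) and $ds=S+\sum_ja_j$ we then get

$$r_k=a_1+S/2+O_*(\sqrt\zeta),\qquad s=a_1+S/d+O_*(\sqrt\zeta).$$

The first relation, with $a_1=r_k\wedge\sigma^2+O_*(\sqrt\zeta)$, gives $(S/2)\wedge(\sigma^2-a_1)=O_*(\sqrt\zeta)$. Since $0\le S/d\le S/2$, the same holds with $S/d$ in place of $S/2$. The second relation now gives $s\wedge\sigma^2=a_1+O_*(\sqrt\zeta)$.

Therefore $|r_k\wedge\sigma^2-s\wedge\sigma^2|\preceq\sqrt\zeta$. The claim follows from (4.8) and Proposition 3.2(b). ∎

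*Proof of Proposition 3.1:* First use Lemmas 4.4 and 4.5 with $\zeta=\eta$ and an orthonormal basis of $\mathcal H_{\rm neq}$ consisting of eigenvectors of $PHP$. For these $b(u_j)=0$. The eigenvalues are the means of the measures $\nu_{u_j}$, so we obtain

$$\|P(H-x_s)P\|\preceq\sqrt\eta .$$

Consequently there is an absolute constant $C_2$ such that every unit vector $u\in\mathcal H_{\rm neq}$ satisfies

$$b(u)=\|(P-uu^*)(H-x_s)u\|^2\le M^{C_2}\eta/4 .$$

Now use the two lemmas again, with the deterministic value $\zeta=M^{C_2}\eta$. This time every orthonormal basis is admissible, and every unit vector belongs to one. The two exceptional events have total probability at most $2e^{-2\eta D}\le e^{-\eta D}$. ∎

### 4.5 Proof of Theorem 2.3

Since $L(P)\le\sum_j\operatorname{Var}(\xi_j)$, the lower bound on the probability follows by applying Lemma 4.2, with $r=s$, to the $d$ columns of $\Xi$ in turn.

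For the upper bound, take a $(1/D)$-net of the unitary group $U(d)$ in operator norm, with at most $(1+2D)^{2d^2}\le e^{4\eta dD}$ elements. If $P$ is $\epsilon$-slow, the eigenvectors of $PHP$ in $\mathcal H_{\rm neq}$ have total variance $L(P)\le ds$. By (4.3), there are then an element $V$ of the net and points $x_1,\dots,x_d\in X$ such that the columns $v_j$ of $\Xi V$ satisfy

$$\sum_jm_{x_j}(v_j)\le d(s+2\eta).$$

Fix $V$ and the points $x_j$. The isometry $\Xi V$ is Haar distributed, so we can apply (4.1) with $\theta=\theta_s$ to its columns in turn. By the arithmetic–geometric mean inequality and the minimality in Proposition 3.2(c), the last event has probability at most $\exp\{-dDI(s)+M^C\eta dD\}$. Summing over the at most $e^{4\eta dD}D^d$ choices gives the upper bound.

The estimate of $I(\epsilon^2)$ for small $\epsilon$ is proved at the end of Appendix B. ∎

## Appendix A. Some elementary facts about log-concave densities

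Recall that $\sup\rho=1$. We take $\rho$ to vanish outside the open interval on which $0<F<1$.

By Prékopa's theorem [20], $F$ and $1-F$ are log-concave. That is, $\rho/F$ is nonincreasing and $\rho/(1-F)$ is nondecreasing. Hence, for $E<E'$ and nonzero denominators,

$$\rho(E)-\rho(E')\le\frac{E'-E}{1-F(E)},\qquad\rho(E')-\rho(E)\le\frac{E'-E}{F(E')}. \tag{A.1}$$

The same monotonicity shows that the value of $\rho$ at the median is at least $\rho(E)/2$ for every $E$, and so at least $1/2$. Using the monotonicity once more gives

$$\rho\ge\min\{F,1-F\}. \tag{A.2}$$

In particular $F(E-w)\le e^{-w}F(E)$ for $w\ge0$ when $E$ is at most the median, and similarly for the right tail.

For $\theta\ge0$ define

$$B(x,\theta):=\int dE\,\rho(E)\frac{E-x}{1+\theta(E-x)^2}.$$

Then $\partial_xG=-2\theta B$, and $\mu_{x,\theta}$ has mean $x$ exactly when $B(x,\theta)=0$. The next lemma is a quantitative instance of Ibragimov's theorem [21] that convolution with a log-concave density preserves unimodality.

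**Lemma A.1.** *There is an absolute constant $p_0>0$ such that $B(\cdot,\theta)$ has exactly one zero $x=x(\theta)$, and at this zero*

$$p_0\le F(x)\le1-p_0,\qquad-\partial_xB\ge\frac{p_0}{1+\theta W^2}.$$

*Proof:* The function $B$ is positive where $F=0$ and negative where $F=1$. So a zero exists, and every zero $x$ has $p:=F(x)\in(0,1)$.

Suppose that $p\le1/64$. The kernel $k(w)=(1+\theta)w/(1+\theta w^2)$ lies between $w$ and $1/w$ for $w>0$, and $B=0$ means

$$\int_0^\infty dw\,k(w)\{\rho(x+w)-\rho(x-w)\}=0 .$$

For $w\le\sqrt p$ we use $k(w)\le1/w$ and the bound $\rho(x-w)-\rho(x+w)\le4w$ from (A.1). For $w\ge\sqrt p$ we use $k(w)\le p^{-1/2}+w$, together with $\int_0^\infty w\rho(x-w)\,dw=\int_0^\infty F(x-w)\,dw\le p$. This gives

$$\int_{\sqrt p}^\infty dw\,k(w)\rho(x+w)\le4\sqrt p+\sqrt p+p\le6\sqrt p .$$

Let $x+R$ be the median. The tail bound gives $R\le\log(1/p)$. Since $F(x+1/8)\le1/4$, the interval $[x+1/8,x+R]$ has mass at least $1/4$. Hence

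$$24\sqrt p\ge\min\{1/8,\ 1/\log(1/p)\},$$

which forces $p\ge p_0$ for an absolute constant $p_0\le1/64$. The bound on $1-F(x)$ follows by reflection.

Next let $\lambda$ be a supergradient of $\log\rho$ at $x$, and let $\rho'$ be the distributional derivative of $\rho$. Put $\kappa=\lambda\rho\,dE-\rho'$. The function $e^{-\lambda E}\rho(E)$ is nondecreasing up to $x$ and nonincreasing afterwards, so $(E-x)\kappa(dE)$ is a nonnegative measure on $J$. Using $B(x,\theta)=0$, we find

$$-\partial_xB=\int\frac{(E-x)\,\kappa(dE)}{1+\theta(E-x)^2}\ge\frac1{1+\theta W^2}\int(E-x)\,\kappa(dE).$$

The regions $E>x$ and $E<x$ contribute to the last integral the nonnegative amounts

$$1-F(x)+\lambda\int_x^\infty(E-x)\rho\,dE\qquad\text{and}\qquad F(x)-\lambda\int_{-\infty}^x(x-E)\rho\,dE .$$

Whatever the sign of $\lambda$, one of them is at least $p_0$. Thus $B$ has a strictly negative derivative at every zero, and the zero is unique. ∎

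## Appendix B. On the line shape

*Existence and uniqueness of $(x_s,\theta_s)$:* By Lemma A.1 and the implicit function theorem, $x(\theta)$ is smooth on $[0,\infty)$. Since $|\partial_\theta B|\le W^3$ on $J$,

$$|x'(\theta)|\le W^3(1+\theta W^2)/p_0 . \tag{B.1}$$

Let $s(\theta)$ be the variance of $\mu_{x(\theta),\theta}$, and let $q(E)=1+\theta(E-x(\theta))^2$. Integrating $q$ against this measure shows that $\int\rho/q=1/\{1+\theta s(\theta)\}$, which is the normalization in (2.2).

Put $g(\theta)=G(x(\theta),\theta)$ and $f=(E-x(\theta))^2/q$. Along the curve $x(\theta)$ we have $\partial_xG=0$ and $\partial_x^2G\ge0$. Therefore

$$g'=\int f\rho=\frac{s(\theta)}{1+\theta s(\theta)},\qquad g''=\partial_\theta^2G-(x')^2\,\partial_x^2G\le-\int f^2\rho .$$

Differentiating the first identity gives $s'/(1+\theta s)^2=g''+(g')^2$. So $-s'$ is at least the variance of $f$ under $\rho$.

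As a function of $(E-x)^2\in[0,W^2]$, $f$ has slope at least $(1+\theta W^2)^{-2}$. Also, for any $w$, the set where $|(E-x)^2-w|\le1/32$ has length at most $1/2$. Since $\rho\le1$, the variance of $(E-x)^2$ under $\rho$ is therefore at least $2^{-11}$. We conclude that

$$-s'(\theta)\ge2^{-11}(1+\theta W^2)^{-4}. \tag{B.2}$$

By Lemma A.1 and (A.2), $\rho\ge p_0/2$ within distance $p_0/2$ of $x(\theta)$. For $\theta\ge4/p_0^2$ this gives $\int\rho/q\ge p_0/(2\sqrt\theta)$, and hence

$$s(\theta)\le\frac2{p_0\sqrt\theta}. \tag{B.3}$$

So $s(\theta)$ decreases strictly from $\sigma^2$ to 0. Its inverse is $\theta_s$, and $x_s=x(\theta_s)$. ∎

*Proof of Proposition 3.2:* Part (a) follows from Lemma A.1, the monotonicity of $s(\theta)$, and (B.3).

For (b), note that the derivative of $\mu_{x,\theta}(A)$ in either parameter is minus the covariance of the indicator of $A$ with the corresponding derivative of $\log\{1+\theta(E-x)^2\}$. Hence, for $x,x'\in J$,

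$$\|\mu_{x,\theta}-\mu_{x',\theta'}\|_{\rm K}\le2\theta W|x-x'|+W^2|\theta-\theta'| . \tag{B.4}$$

By (B.1) and (B.2), $\theta_r$ and $x_r$ are $M^C$-Lipschitz on $[r_0,\sigma^2]$. On this interval the formula for $g'$ gives $I'(r)=-\theta_r/(1+\theta_rr)$. All these functions are constant for $r\ge\sigma^2$. This proves (b).

For (c), let $\theta=\theta_r$. We have $|\partial_x^2B|\le C\sqrt\theta$. By Lemma A.1 there is thus an $\alpha\in[M^{-C},1]$ such that $-\partial_xB\ge p_0/(2\Lambda)$ within distance $\alpha$ of $x_r$. Moreover $(x-x_r)\,\partial_xG\ge0$ everywhere. Integrating $\partial_xG=-2\theta B$, we get

$$G(x,\theta)-G(x_r,\theta)\ge\frac{\theta p_0}{2\Lambda}\,(|x-x_r|\wedge\alpha)^2\ge M^{-C}\theta\,|x-x_r|^2\qquad(x\in J).$$

Together with (B.4) and $\theta\preceq1$, this proves (c). ∎

*Proof of Theorem 2.2:* All implied constants in this proof are absolute. Let $s=\epsilon^2\le1/48$ be sufficiently small, and write $x=x_s$ and $y=\theta_s^{-1/2}$. The density of $\mu_s$ is at most $1+\theta_ss$, so $s\ge1/\{12(1+\theta_ss)^2\}$. It follows that $\theta_ss\ge1$, that is, $y^2\le s$.

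By Lemma A.1 and (A.2), $\rho(x)\ge p_0$. Then (A.1) gives, for all $E$,

$$\Big|\frac{\rho(E)}{\rho(x)}-1\Big|\le p_0^{-2}\,(|E-x|\wedge1). \tag{B.5}$$

We rewrite (2.2) as

$$\frac{d\mu_s}{dE}=N\,\ell(E)\,\frac{\rho(E)}{\rho(x)},\qquad\ell(E):=\frac{y/\pi}{(E-x)^2+y^2},\qquad N:=\frac{\pi\rho(x)(s+y^2)}y .$$

By (B.5), the function $\ell\rho/\rho(x)-\ell$ has $L^1$ norm $O(y\log(1/y))$ and supremum norm $O(1)$. Normalization therefore forces $N=1+O(y\log(1/y))$. So $y$ is comparable to $s$, and

$$y=\pi\rho(x)s\,\{1+O(\chi)\}=\frac{1+O(\chi)}{2\tau_{\rm R}} .$$

It follows that the density of $\mu_s$ is within $O(\chi)$ of $\ell$ in $L^1$, and that

$$\tau_*=\frac2y\{1+O(\chi)\}=4\tau_{\rm R}\{1+O(\chi)\}.$$

The Fourier transform of $\ell$ is $e^{-ixt-y|t|}$. Replacing $y$ by $1/(2\tau_{\rm R})$ changes it by $O(\chi)$, uniformly in $t$. ∎

Finally, in the same notation,

$$I(s)=\int dE\,\rho(E)\log\{(E-x)^2+y^2\}-\log(s+y^2).$$

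The integral is at least $\int_{-1}^1dw\,\log w^2=-4$, because $\rho\le1$. It is bounded above by an absolute constant, because $x$ is within $\log(1/p_0)$ of the median and $\rho$ has exponential tails. Since $s\le s+y^2\le2s$, we get $I(s)=\log(1/s)+O(1)$. This is the last assertion of Theorem 2.3.
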